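# Downscaling Extremes from a Single Grid without a Parametric Dependence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Downscaling extremes from gridded data relies on parametric models for the dependence inside a grid cell. We show that fine-scale variation of the marginal scale, caused for instance by altitude, can replace such a model. Let the limiting max-stable process be stationary with continuous, positive spectral functions. Let the marginal parameters be unknown continuous functions of a known covariate that displays a dense set of local patterns. For every extreme value index, the extremes of the averages over one infinite grid then determine the margins and the whole dependence structure, provided that the scale is not constant. For a constant scale this fails.

In the Gumbel case, within the limiting Poisson model, we also find the cost of the recovery. Suppose that the log-spectral functions have sub-Gaussian increments of order $\beta$, that extremal dependence decays fast enough with distance, and that the margins are known up to a common level. If the scale is a bounded, weakly dependent random field of exact smoothness $H$, the minimax error for point return levels from $N$ cells in dimension $d$ is $N^{-\beta/\{2(\beta+H+d)\}+o(1)}$. For a log-linear scale and a linear location in a truncated Gaussian covariate of known law, the same exponent is attained with unknown coefficients.

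## 1 Introduction

Risk assessment asks for return levels at points, whereas climate models and gridded databases provide averages over cells. The two are linked by the spatial dependence of extremes. Let a process $X$ with marginal scale $A(s)$ be attracted, with Gumbel margins, to a max-stable process with spectral functions $W$. After standardization, the tail of its average over a cell $Q$ is the tail at a point multiplied by

$$
\theta(w)=E\left[\exp\left\{\int_Q w(s)\log W(s)\,\mathrm ds\right\}\right],\qquad w=A\Big/\int_QA. \tag{1}
$$

Such reduction factors were studied by Coles and Tawn (1996) and Ferreira et al. (2012). Engelke, de Fondeville and Oesting (2019) extended them to general functionals, derived the joint limit of several aggregates, and proposed to invert this link in order to downscale gridded data. Their inversion assumes a parametric law for $W$, in practice a Brown–Resnick process with power variogram. Other approaches start from a model for the process at the fine scale (Oesting et al., 2018; Richards et al., 2022). This leaves open whether gridded extremes themselves contain the information needed for downscaling, or whether the parametric family supplies it.

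In this paper we show that the answer depends on the weight $w$ in (1). If the scale follows the terrain, different cells apply different known weights to the same stationary dependence structure. For a sufficiently varied covariate and any non-constant link to the scale, Theorem 1 shows that one grid determines both marginal link functions and the law of the max-stable process, assumed to have positive spectral functions. With a constant scale and Gumbel margins, the gridded limit gives no upper bound on point return levels.

Our main result, Theorem 2, quantifies the recovery in the Gumbel case. All observed weights may be close to uniform, so that $\theta$ must be continued analytically, in infinitely many variables, up to a point mass. Nevertheless, the error decays as a power of the number $N$ of cells. In the limiting Poisson model, with margins known up to a common level and under the conditions of Section 3.1, the minimax error is

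$$
N^{-\beta/\{2(\beta+H+d)\}+o(1)}. \tag{2}
$$

Here $\beta$ is the smoothness of $\log W$ and $H$ is that of the scale. No Gaussian form is assumed for $\log W$, and rougher terrain gives a faster rate. Theorem 3 attains the same exponent in a regression model with unknown marginal coefficients.

To our knowledge, neither the identification result nor the rate is known, but several ingredients have precedents. Gaining resolution from a known modulation is the principle of structured illumination microscopy (Gustafsson, 2000). Theorem 1 is an argument of Cramér–Wold type; see Basrak et al. (2002) for regularly varying vectors. Recovery of a finite-dimensional law from randomly weighted sums is studied for random coefficient regression by Beran and Millar (1994) and Gaillac and Gautier (2022), and for basket options by Lim and Zhang (2026). In our problem the coefficient is a random function, and the target involves all of its scales. Our upper bound uses the duality between linear estimators and stability estimates (Donoho, 1994), which Polyanskiy et al. (2017) combine with complex analysis, and polynomial extrapolation (cf. Demanet and Townsend, 2019). Our lower bound uses moment matching (cf. Lepski et al., 1999). The new steps are a reduction of the continuation problem to one complex curve that runs through all scales, and a perturbation on many scales of which the cell edges can detect at most one.

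## 2 Identification results for extremes of aggregated data

### 2.1 Background on extremes

Let $Z$ be a stationary, sample-continuous max-stable process on $\mathbb R^d$ with unit Fréchet margins. It can be written as

$$
Z(s)=\max_{i\in\mathbb N}U_iW_i(s).
$$

The $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\mathrm du$. The $W_i$ are independent copies of a continuous process $W$ with $E\{W(s)\}=1$ and $E(\sup_DW)<\infty$ for compact $D$ (de Haan and Ferreira, 2006, Chapter 9). We assume throughout that $W$ is strictly positive.

If $G\ge0$ is homogeneous of degree one, then $E\{G(W)\}$ is the mass that the exponent measure of $Z$ gives to $\{G>1\}$. It is therefore unchanged when $W$ is translated. This applies in particular to

$$
\theta(\mu)=E\{\exp\langle\mu,\log W\rangle\},\qquad \langle\mu,f\rangle=\int f\,\mathrm d\mu,
$$

for compactly supported probability measures $\mu$. We identify a density with its measure.

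For an extreme value index $\xi$, a scale $A>0$ and a location $B$, the limiting extreme events are

$$
X_i(s)=\begin{cases}B(s)+A(s)\log\{U_iW_i(s)\},&\xi=0,\\ \operatorname{sgn}(\xi)A(s)\{U_iW_i(s)\}^\xi,&\xi\ne0.\end{cases} \tag{3}
$$

Let $Q=[0,1]^d$, $Q_j=j+Q$ and $\ell_j(f)=\int_{Q_j}f$ for $j\in\mathbb Z^d$. The *gridded exponent measure* $\nu$ is the intensity of the points $\{\ell_j(X_i)\}_{j\in\mathbb Z^d}$, $i\in\mathbb N$. It describes the limit of the cell averages in Theorem 2 of Engelke et al. (2019). All our results concern this limit model.

### 2.2 Recovery of the process from one grid

Let $z:\mathbb R^d\to I$ be a known continuous covariate with values in a convex set $I\subset\mathbb R^p$. We suppose that

$$
A(s)=f_A\{z(s)\},\qquad B(s)=f_B\{z(s)\}, \tag{4}
$$

for unknown continuous functions $f_A>0$ and $f_B$, with $f_B=0$ if $\xi\neq0$. We call $z$ *rich* if, for every cube $D$, the restrictions to $D$ of the translates $z(\cdot+j)$, $j\in\mathbb Z^d$, are dense in $C(D,I)$.

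**Example 1.** Let $H>0$, and let $z$ be a centered stationary Gaussian field whose spectral density lies between two positive multiples of $(1+|\omega|)^{-d-2H}$. Matérn fields of smoothness $H$ are of this type. Almost every realization is rich with $I=\mathbb R$; see Appendix D.1.

The following theorem is proved in Appendix A.

**Theorem 1.** *Fix $\xi\in\mathbb R$ and consider the models (3)–(4) with $Z$ stationary and $W$ continuous and strictly positive.*

*(i) Let $z$ be rich. If two models have the same measure $\nu$ and $f_A$ is non-constant in one of them, then they have the same $f_A$, the same $f_B$ and the same law of $Z$.*

*(ii) For constant $f_A$ this fails, whatever $z$ is. If $\xi=0$, then for every such model and every $c>0$ there is a model with the same $\nu$ and $f_A$ and with location $f_B+c$. If $\xi\ne0$, there are two such models with the same $\nu$ and different laws of $Z$, whose scales also differ unless $\xi=1$.*

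## 3 Statistical inference

### 3.1 Setting

From now on $\xi=0$. As in the parametrization of Engelke et al. (2019), we separate a common level $b$ from the location and write

$$
X_i(s)=B(s)+A(s)\left[b+\log\{U_iW_i(s)\}\right]. \tag{5}
$$

The value exceeded at $s$ on average once in $T$ observation periods is $B(s)+A(s)(b+\log T)$. The level $b$ is exactly the parameter that is lost in Theorem 1(ii). We treat $A$ and $B$ as known until Section 3.3.

Let $\mathcal J$ be any deterministic set of $N$ cells. We observe the nonzero censored vectors

$$
[\max\{\ell_j(X_i),0\}]_{j\in\mathcal J},\qquad i\in\mathbb N.
$$

Thresholds other than zero can be absorbed into $B$.

For $\beta\in(0,1]$ and $L>0$, let $\mathcal M(\beta,L)$ be the class of all pairs $(b,W)$ with $|b|\le L$, with $W$ as in Section 2.1, and such that

- **(W1)** $E\{W(0)^{1-t}W(h)^t\}\le\exp\{L(1+t^2|h|^{2\beta})\}$ for $t\in\mathbb R$ and $|h|\le d^{1/2}$;
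- **(W2)** $E[\{W(0)W(h)\}^{1/2}]\le L(1+|h|)^{-d-1}$ for $h\in\mathbb R^d$.

Condition (W1) makes the increments of $\log W$ sub-Gaussian of order $|h|^\beta$ under the law tilted by $W(0)$. Condition (W2) makes extremal dependence decay with distance.

**Example 2.** For a Brown–Resnick process with variogram $\gamma$ (Kabluchko et al., 2009), the two left-hand sides are $\exp\{t(t-1)\gamma(h)/2\}$ and $\exp\{-\gamma(h)/8\}$. Power variograms with exponent $2\beta$ are thus included for large $L$. So are moving maxima whose kernel decays exponentially and has a Lipschitz logarithm. Up to a change of $L$, the class is closed under multiplication of $W$ by $e^\eta/E\{e^{\eta(0)}\}$, for any independent stationary field $\eta$ with bounded $\beta$-Hölder norm.

We model $A$ as a continuous stationary random field with values in a fixed compact subinterval of $(0,\infty)$. The field $B$ is bounded by a constant, and $(A,B)$ is independent of the $U_i$ and $W_i$. Write $A_j$ for the restriction of $A(\cdot+j)$ to $Q$. For $H>0$, let $\mathcal H$ be the $L^2$-Sobolev space of order $H+d/2$ on $\mathbb R^d$. We use three conditions.

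- **(A1)** For each $H'<H$, the Hölder norm $\|A_0\|_{C^{H'}}$ has moments of all orders.
- **(A2)** There are $\iota\in\{0,1\}$, constants $\epsilon,C>0$ and an event $\mathcal E$ of positive probability such that
$$
E\{G(A_0+A_0^\iota h)1_{\mathcal E}\}\le C\,[E\{G(A_0)^2\}]^{1/2}
$$
for all measurable $G\ge0$ and all smooth $h\ge0$ with $\|h\|_{\mathcal H}\le\epsilon$.
- **(A3)** There is $C>0$ such that $\operatorname{var}\{\sum_{j\in\mathcal J}G(A_j)\}\le C|\mathcal J|\,E\{G(A_0)^2\}$ for all finite $\mathcal J$ and all square-integrable $G$.

Condition (A1) says that the scale has smoothness at least $H$. Condition (A2) says that it is no smoother: small additive ($\iota=0$) or multiplicative ($\iota=1$) changes of a cell pattern are again plausible patterns. Condition (A3) is a weak dependence assumption. The range of $A$ may be arbitrarily narrow.

**Proposition 1.** *Let $z$ be as in Example 1. Let $f_A$ be smooth, with bounded derivatives and values in a compact subinterval of $(0,\infty)$. Suppose that $f_A$ or $\log f_A$ is affine and non-constant on some open interval. Then $A=f_A(z)$ satisfies (A1)–(A3).*

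The proof is in Appendix D.1.

### 3.2 Linear fit based on marginal exceedance counts

Put $w_j=A_j/\ell_j(A)$ and $F=e^b\theta$. By (5), the normalized counts

$$
V_j=e^{-\ell_j(B)/\ell_j(A)}\,\#\{i:\ell_j(X_i)>0\}
$$

satisfy $E(V_j\mid A,B)=F(w_j)$. Let $\mu$ be a probability measure on finitely many interior points of $Q$. Let $\hat c\in\mathbb R^{\mathcal J}$ minimize the strictly convex function

$$
R(c)^2=\sup_{\mathcal M(\beta,L)}\Big|\sum_{j\in\mathcal J}c_jF(w_j)-F(\mu)\Big|^2+\sum_{j\in\mathcal J}c_j^2, \tag{6}
$$

and set $\hat F(\mu)=\sum_j\hat c_jV_j$.

For a point mass, $F(\mu)=e^b$. We define $\hat b$ as the logarithm of the corresponding estimate, after truncating it to $[e^{-L},e^L]$. For general $\mu$ we put $\hat\theta(\mu)=e^{-\hat b}\hat F(\mu)$. These estimators use $\beta$ and $L$, but neither $H$ nor the law of $A$.

The two parts of the next theorem are proved in Appendices B and C. Expectations are over both the events and $(A,B)$.

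**Theorem 2.** *In the setting of Section 3.1, suppose that $\mathcal M(\beta,L_0)$ is nonempty for some $L_0<L$, and let*

$$
q^*=\frac{\beta}{\beta+H+d}.
$$

*(i) Under (A2) and (A3), for every $0<q<q^*$ and every $\mu$ as above there is $C$ such that*

$$
\sup_{\mathcal M(\beta,L)}E\{|\hat b-b|+|\hat\theta(\mu)-\theta(\mu)|\}\le CN^{-q/2}.
$$

*(ii) Under (A1), for every $q>q^*$ and all large $N$, every estimator $\tilde b$ based on $A$, $B$ and the censored vectors satisfies*

$$
\sup_{\mathcal M(\beta,L)}E|\tilde b-b|\ge N^{-q/2}.
$$

*Under (A1)–(A3), the minimax error for $b$, and hence for point return levels, is therefore given by (2).*

**Remark 1.** Part (i) uses only one count per cell, while part (ii) allows the joint exceedances of all cells. The joint tail thus cannot improve the exponent.

**Remark 2.** The coefficients $\theta(\mu)$ describe dependence below the grid resolution. For a Brown–Resnick process and $\mu=(\delta_s+\delta_t)/2$, we have $\gamma(s-t)=-8\log\theta(\mu)$. Part (i) therefore gives a nonparametric estimator of the variogram at any fixed lag shorter than a cell.

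### 3.3 Unknown marginal coefficients

Let $z$ be an observed field as in Example 1, with known law. Let $\psi$ be a known bounded smooth function with bounded derivatives and $\psi(v)=v$ on $[-2,2]$. Consider (5) with

$$
A=\exp\{a_0+a_1\psi(z)\},\qquad B=b_0+b_1\psi(z). \tag{7}
$$

The vector $\vartheta=(a_0,a_1,b_0,b_1)$ is unknown and lies in a known compact box $\Theta$ on which $a_1\ne0$.

**Theorem 3.** *In model (7) there are estimators, based on $z$ and the censored vectors, such that for every $0<q<q^*$*

$$
|\hat\vartheta-\vartheta|=O_p(N^{-1/2}),\qquad|\hat b-b|=O_p(N^{-q/2}),
$$

*uniformly over $\Theta\times\mathcal M(\beta,L)$.*

The proof is in Appendix D.2. For a fixed return period, the whole map of point return levels is thus estimated with uniform error $O_p(N^{-q/2})$.

## 4 Consequences for downscaling extremes

The temperature analysis of Engelke et al. (2019, arXiv version) uses $\xi=0$ and $A\equiv1$. By Theorem 1(ii), its return level maps necessarily rest on the assumed dependence family. An altitude effect in the location cannot remove this reliance. An altitude effect in the scale can, under the assumptions of Theorem 1(i).

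Theorem 2 shows how much data this takes. Their fitted variogram exponent $0.9$ corresponds to $\beta=0.45$. With $d=2$ and terrain of smoothness $H=1/2$, the exponent in (2) is about $-0.076$, and it tends to zero as the terrain becomes smoother. For a region of a few cells, a dependence model or station data therefore remain necessary.

We have not treated rates for $\xi\ne0$, the error of the limit approximation, adaptation to $\beta$, or the numerical minimization of (6).

## Appendix A. Proof of Theorem 1

**Part (i).** Mark the second model by tildes. For a cube $D'$, let $M(D')=(|D'|^{-1}\int_{D'}W^\xi)^{1/\xi}$, interpreted as the geometric mean if $\xi=0$. Then $M(D')\le\sup_{D'}W$.

Each identity below equates expectations of homogeneous functionals of $W$ and $\tilde W$ that involve $z$ only on some cube. It holds on every lattice translate of that cube. By stationarity, richness and dominated convergence, it remains true when $z$ is replaced by any continuous $I$-valued function. It then also holds for $I$-valued step functions, which are almost everywhere limits of continuous functions with values in a fixed compact subset of $I$. Since $f_A(I)$ contains a nondegenerate interval, we may prescribe the values of $A$ freely in that interval on any finite partition into cubes.

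Let $D$ be a cube that is a union of cells, partitioned into cubes $D_1,\dots,D_m$.

For $\xi=0$ and $x\in\mathbb R$,

$$
\nu\Big(\sum_{Q_j\subset D}x_j>x\Big)=\exp\left(\frac{\int_DB-x}{\int_DA}\right)\theta\left(\frac{A1_D}{\int_DA}\right).
$$

Take the covariate constant. The dependence on $x$ gives $\tilde f_A=f_A$, and then $\tilde f_B=f_B+cf_A$ for a constant $c$. Step functions now give

$$
E\Big\{\prod_kM(D_k)^{p_k}\Big\}=e^cE\Big\{\prod_k\tilde M(D_k)^{p_k}\Big\} \tag{8}
$$

for all $p$ in a relatively open subset of the unit simplex. In this case put $D'=D_1$.

For $\xi\ne0$, we have $\nu(|x_j|^{1/\xi}>1)=E\{\ell_j(AW^\xi)^{1/\xi}\}$. Constant covariates give $\tilde f_A=e^{c\xi}f_A$ for a constant $c$. Let $D'=Q_{j'}$ be a cell outside $D$, and integrate

$$
1(|x_{j'}|^{1/\xi}>1)\exp\Big(-\sum_{Q_j\subset D}x_j/x_{j'}\Big)
$$

with respect to $\nu$. Step functions show that

$$
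E\Big(M(D')\exp\Big[-\sum_kp_k\{M(D_k)/M(D')\}^\xi\Big]\Big) \tag{9}
$$

equals $e^c$ times its counterpart for $\tilde W$, for all $p$ in an open subset of $\mathbb R^m$.

A measure is determined by its Laplace transform on any open set where the transform is finite. By (8) or (9), the law of $\{M(D_k)/M(D')\}_k$ weighted by $M(D')$ is therefore $e^c$ times its counterpart. Hence $E[G\{M(D_1),\dots,M(D_m)\}]$ is $e^c$ times its counterpart for every $G\ge0$ that is homogeneous of degree one. Refining the partition yields

$$
E\{\max_iW(s_i)/y_i\}=e^cE\{\max_i\tilde W(s_i)/y_i\}
$$

for all finite sets of sites $s_i$ and all $y_i>0$. A single site gives $c=0$, and the claim follows.

**Part (ii).** Let $\eta(s)=t\cos(2\pi s_1+\Phi)$, where $s_1$ is the first coordinate of $s$ and $\Phi$ is independent and uniform on $[0,2\pi]$. This field is stationary and has zero average on every cell.

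For $\xi=0$, replace $W$ by $We^\eta/E\{e^{\eta(0)}\}$ and $B$ by $B+A\log E\{e^{\eta(0)}\}$. Since $A$ is constant, no cell average changes. The added constant takes every positive value as $t$ varies.

For $\xi\ne0$, take $t=1/2$ and $\kappa=E[\{1+\eta(0)\}^{1/\xi}]$. The models $(A,W)=(1,1)$ and $(\kappa^\xi,(1+\eta)^{1/\xi}/\kappa)$ have the same cell averages. By Jensen's inequality, $\kappa\ne1$ unless $\xi=1$. ∎

## Appendix B. Proof of Theorem 2(i)

Constants may change from line to line and are uniform over $\mathcal M(\beta,L)$.

### B.1 Moments of the increments

Let $E_0$ denote expectation under the law tilted by $W(0)$, and put $Y=\log W-\log W(0)$. For $s,s'\in Q$, the Cauchy–Schwarz inequality, stationarity and (W1) give

$$
\begin{aligned}
E_0\big[e^{t\{Y(s')-Y(s)\}}\big]&\le\big[E\{W(s)^{-1}W(0)^2\}\,E\{W(s)^{1-2t}W(s')^{2t}\}\big]^{1/2}\\
&\le\exp\{C(1+t^2|s-s'|^{2\beta})\}.
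\end{aligned}
$$

Take $t=\pm k^{1/2}|s-s'|^{-\beta}$ and use $|x|^k\le k^ke^{|x|}$. In terms of the norm $\|V\|_*=\sup_{k\ge1}k^{-1/2}(E_0|V|^k)^{1/k}$, this gives

$$
\|Y(s)-Y(s')\|_*\le C|s-s'|^\beta. \tag{10}
$$

Consequently $\theta$ extends to complex measures $\omega$ on $Q$ of total mass one by the convergent series

$$
\theta(\omega)=\sum_{k\ge0}\frac{E_0(\langle\omega,Y\rangle^k)}{k!},\qquad E_0|\langle\omega,Y\rangle|^k\le k^{k/2}\|\langle\omega,Y\rangle\|_*^k. \tag{11}
$$

For probability measures $\omega,\omega'$ we have $\|\langle\omega,Y\rangle\|_*\le C$ and, by the Cauchy–Schwarz inequality,

$$
|\theta(\omega)-\theta(\omega')|\le C\|\langle\omega-\omega',Y\rangle\|_*. \tag{12}
$$

Jensen's inequality also gives $1/C\le\theta(\omega)\le1$.

### B.2 A stability estimate

Let $\mathcal F$ be the convex hull of the functions $\pm e^b\theta$ with $(b,W)\in\mathcal M(\beta,L)$. Let $\pi$ be the law of $w=w_0$, and write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

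**Lemma 1.** *Under (A2), for $0<q<q^*$ there is $C$ such that*

$$
|F(\mu)|\le C(\tau^q+\tau^{q-1}\|F\|_\pi),\qquad F\in\mathcal F,\quad0<\tau\le1.
$$

*Proof.* Write $\mu=\sum_{i=1}^mp_i\delta_{s_i}$. Fix $\rho$ so large that $\rho^\beta>4$ and the balls of radius $1/\rho$ about the $s_i$ lie in $Q$. Let $n\ge1$ be an integer. In this proof $C$ depends on neither $\rho$ nor $n$, while $C_\rho$ may depend on $\rho$.

Let $\phi$ be a smooth probability density supported in the unit ball. For $1\le l\le n$ and $1\le i\le m$ put

$$
\phi_{li}(s)=\rho^{ld}\phi\{\rho^l(s-s_i)\},\qquad u_{li}=\frac{A_0^\iota\phi_{li}}{\int A_0^\iota\phi_{li}},\qquad\alpha_{li}=\frac{\int A_0^\iota\phi_{li}}{\int A_0}.
$$

Then $\|\phi_{li}\|_{\mathcal H}\le C\rho^{l(d+H)}$ and $1/C\le\alpha_{li}\le C$. Set $r=c_0\rho^{-d-H}$, with a small constant $c_0$ independent of $\rho$ and $n$, and define

$$
\omega_y=w+\sum_{l,i}y_{li}(u_{li}-w),\qquad y\in\mathcal B=\prod_{l,i}[0,r^l].
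$$

For small $c_0$ we have $\sum y_{li}\le1/2$, so $\omega_y$ is a probability density. Let $S$ be the average of $|F(\omega_y)|$ over $\mathcal B$.

*Step 1: an integrated bound.* For $h_t=\sum t_{li}\phi_{li}$, the function $A_0+A_0^\iota h_t$, normalized to have integral one, equals $\omega_y$ with

$$
y_{li}=\frac{\alpha_{li}t_{li}}{1+\sum_{l',i'}\alpha_{l'i'}t_{l'i'}}.
$$

This map is injective for $t\ge0$, and its Jacobian is

$$
\Big(1+\sum\alpha_{li}t_{li}\Big)^{-mn-1}\prod\alpha_{li}\le C^n.
$$

Its inverse is $t_{li}=y_{li}/\{\alpha_{li}(1-\sum y_{l'i'})\}$, which maps $\mathcal B$ into a deterministic box $C\mathcal B$. On that box, $\|h_t\|_{\mathcal H}\le C\sum_{l\ge1}c_0^l\le\epsilon$ for small $c_0$. A change of variables, Fubini's theorem and (A2) give

$$
E(S1_{\mathcal E})\le C^n\|F\|_\pi. \tag{13}
$$

*Step 2: a uniform bound.* Truncating (11) after $k=n$ approximates $F(\omega_y)$ on $\mathcal B$ by a polynomial of total degree at most $n$ in $y$. The error is at most

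$$
C\sum_{k>n}C^kk^{k/2}/k!\le C^nn^{-n/2}.
$$

The Legendre polynomial of degree $k$, normalized for the uniform distribution on an interval, is bounded by $(2k+1)^{1/2}\le3^{k/2}$. The reproducing kernel of the polynomials of total degree at most $n$ on $\mathcal B$ is thus bounded by $3^n\binom{mn+n}{n}\le C^n$. The maximum modulus of such a polynomial is therefore at most $C^n$ times its average modulus. It follows that

$$
\sup_{y\in\mathcal B}|F(\omega_y)|\le C^n(S+n^{-n/2}). \tag{14}
$$

*Step 3: continuation along a curve.* Put $u_0=w$, $u_l=\sum_ip_iu_{li}$ and

$$
g(\lambda)=F\Big\{w+\sum_{l=1}^n\lambda^l(u_l-u_{l-1})\Big\},\qquad\lambda\in\mathbb C.
$$

By (10), $\|\langle u_l-u_{l-1},Y\rangle\|_*\le C\rho^{-(l-1)\beta}$. By (11), $g$ is entire and bounded by $C_\rho$ on the disk $|\lambda|\le\rho^\beta/2$. At $\lambda=1$ the sum telescopes to $u_n$, so (12) gives $|g(1)-F(\mu)|\le C\rho^{-n\beta}$.

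For $0\le\lambda\le r$, the argument of $F$ is $\omega_y$ with $y_{li}=p_i(\lambda^l-\lambda^{l+1})$ for $l<n$ and $y_{ni}=p_i\lambda^n$. This point lies in $\mathcal B$, so (14) bounds $g$ on $[0,r]$.

Let $P$ be the polynomial of degree less than $n$ that interpolates $g$ at $kr/n$, $k=1,\dots,n$. Hermite's remainder formula on the circle $|\lambda|=\rho^\beta/2$ gives

$$
|g(1)-P(1)|\le C_\rho(4\rho^{-\beta})^n.
$$

Lagrange's formula gives

$$
|P(1)|\le\frac{(2n/r)^{n-1}}{(n-1)!}\max_{[0,r]}|g|\le(2e/r)^n\max_{[0,r]}|g|.
$$

Combine these bounds with (14), integrate over $\mathcal E$ and use (13). The term with $n^{-n/2}$ decays faster than any geometric sequence, so

$$
|F(\mu)|\le C_\rho(4\rho^{-\beta})^n+(C\rho^{d+H})^n\|F\|_\pi,\qquad n\ge1.
$$

Since $q(d+H)<(1-q)\beta$, we can choose $\rho$ with

$$
q\log(C\rho^{d+H})\le(1-q)\log(\rho^\beta/4).
$$

The smallest $n\ge1$ with $(4\rho^{-\beta})^n\le\tau^q$ then gives the claim. ∎

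### B.3 Risk of the estimator

Condition on $(A,B)$, and regard $w_j$ as a density on $Q_j$. For $u,v\ge0$, the expected number of events with $\ell_j(X_i)>u$ and $\ell_k(X_i)>v$ is at most

$$
Ce^{-(u+v)/C}\,\theta\{(w_j+w_k)/2\}\le Ce^{-(u+v)/C}(1+|j-k|)^{-d-1}. \tag{15}
$$

Here we used $\min(x,y)\le(xy)^{1/2}$, then Jensen's inequality and (W2).

The covariance of two Poisson counts is the intensity of the intersection of the two sets. Since the bound (15) is summable in $k$, we get $\operatorname{var}(\sum c_jV_j\mid A,B)\le C\sum c_j^2$. Thus

$$
E|\hat F(\mu)-F(\mu)|\le C\,E\{\min_cR(c)\}. \tag{16}
$$

Take $\tau=N^{-1/2}$. By Lemma 1, the symmetric convex set $\{(F,F(\mu)):F\in\mathcal F\}$ in $L^2(\pi)\times\mathbb R$ is disjoint from the open convex set

$$
\{(G,x):x>C\tau^q+C\tau^{q-1}\|G\|_\pi\}.
$$

A separating hyperplane gives $T\in L^2(\pi)$ with

$$
\|T\|_\pi\le C\tau^{q-1},\qquad\sup_{F\in\mathcal F}|F(\mu)-E\{T(w)F(w)\}|\le C\tau^q.
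$$

Try $c_j=T(w_j)/N$ in (6). Then $E(\sum c_j^2)\le C\tau^{2q}$.

To control the first term of (6), write (11) as $F(w)=\sum_k\langle w^{\otimes k},m_k\rangle$, where $m_k=e^bE_0(Y^{\otimes k})/k!$ is a function on $Q^k$. By (10) and Hölder's inequality, $|m_k|\le C^{k+1}k^{k/2}/k!$. Applying (A3) to each coordinate in an orthonormal basis of $L^2(Q^k)$ gives

$$
E\Big\|\frac1N\sum_jT(w_j)w_j^{\otimes k}-E\{T(w)w^{\otimes k}\}\Big\|_{L^2(Q^k)}\le C^{k+1}\tau\|T\|_\pi.
$$

Multiplying by the bound on $m_k$ and summing over $k$ yields

$$
E\sup_{F\in\mathcal F}\Big|\sum_jc_jF(w_j)-E\{T(w)F(w)\}\Big|\le C\tau^q.
$$

Hence

$$
E\{\min_cR(c)\}\le CN^{-q/2}. \tag{17}
$$

Together with (16), this bounds the error of $\hat F(\mu)$. The logarithm and the reciprocal are Lipschitz on $[e^{-L},e^L]$, so the bounds for $\hat b$ and $\hat\theta(\mu)$ follow. ∎

## Appendix C. Proof of Theorem 2(ii)

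A localized perturbation with vanishing moments barely changes a weighted cell average, unless a cell edge cuts through it. We therefore spread the perturbation over many scales, chosen so that an edge matters for at most one of them.

### C.1 Two models

Fix a noninteger $H'\in(0,H)$, an integer $k\ge1$ and an even integer $\Lambda\ge1+H$. For a large parameter $K$ put

$$
n_l=\Lambda^{k+1-l},\qquad K_l=K^{1/n_l}\quad(1\le l\le k),\qquad M=\sum_ln_l.
$$

Then $K_{l+1}=K_l^\Lambda$. Constants in this appendix do not depend on $K$ or $N$.

Choose a smooth even function $g$ supported in $[-1,1]$, with $g(0)=1$ and

$$
\int_0^1x^ag(x)\,\mathrm dx=0\qquad\text{for all integers }0\le a\le H.
$$

Let $f_l(s)=K_l^{-\beta}\prod_{a=1}^dg(K_ls_a)$. These functions have bounded $\beta$-Hölder norms, and for large $K$ they are supported in $[-1/4,1/4]^d$.

For a small constant $\kappa>0$, a *bump* is a function

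$$
\kappa\sum_{l=1}^k\sum_{a=1}^{n_l}\varepsilon_{la}f_l.
$$

Its $M$ signs $\varepsilon_{la}$ are uniform conditionally on their product, which is $+1$ in one model and $-1$ in the other. These two laws have densities $1\pm\prod\varepsilon_{la}$ with respect to independent uniform signs. Hence, for any function $G$ of the signs,

$$
E_+(G)-E_-(G)=2E\Big(G\prod_{l,a}\varepsilon_{la}\Big), \tag{18}
$$

where the right-hand side uses independent signs.

Place independent bumps at the points of $\Phi+3\mathbb Z^d$, with $\Phi$ uniform on $[0,3]^d$. Their sum is a stationary field $\eta_\pm$. Each bump meets at most $2^d$ cells, and no cell meets two bumps.

Let $\eta_0$ be a centered stationary Gaussian field with spectral density $\kappa^2(1+|\omega|^2)^{-d-2}$. Take $W$ from $\mathcal M(\beta,L_0)$, with $W$, $\eta_0$ and $\eta_\pm$ independent, and define

$$
b_\pm=\log E\{e^{\eta_0(0)+\eta_\pm(0)}\},\qquad W_\pm=We^{\eta_0+\eta_\pm-b_\pm}.
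$$

The two independent factors preserve stationarity. They multiply the left-hand side of (W1) by at most

$$
\exp\{C\kappa^2(1+t^2)|h|^2+C\kappa|t||h|^\beta\},
$$

and that of (W2) by at most one. We can thus fix $\kappa$ so that both models belong to $\mathcal M(\beta,L)$ for all large $K$.

By (18),

$$
E\{e^{\eta_+(0)}\}-E\{e^{\eta_-(0)}\}=\frac2{3^d}\int\prod_l\sinh^{n_l}\{\kappa f_l(s)\}\,\mathrm ds.
$$

The integrand is nonnegative because the $n_l$ are even. It is at least $K^{-k\beta}/C$ on a ball of radius $1/(CK_k)$. Since $K_k\le K$ and $b_\pm$ are bounded,

$$
b_+-b_-\ge K^{-k\beta-d}/C. \tag{19}
$$

### C.2 Cell averages of a bump

Consider a bump centered at $x$, and regard $w_j$ as a density on $Q_j$. Let $v_l$ be the vector of the numbers $\langle w_j,f_l(\cdot-x)\rangle$ over the observed cells that the bump meets. Let $\Xi\ge1$ bound the $C^{H'}$ norms of these $w_j$. Finally, let $\Delta$ be the distance from the first coordinate $x_1$ to $\mathbb Z$.

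On the part of $Q_j$ in the support of $f_l(\cdot-x)$, replace $w_j$ by a Taylor polynomial of degree $\lfloor H'\rfloor$. This changes the integral by at most $C\Xi K_l^{-\beta-d-H'}$.

Expand the polynomial in powers of $s-x$. Each resulting integral factorizes over the coordinates, and its first factor is

$$
\int_{j_1}^{j_1+1}(s_1-x_1)^ag\{K_l(s_1-x_1)\}\,\mathrm ds_1.
$$

The moments of $g$ vanish on both half-lines. This factor is therefore zero if $\Delta\ge1/K_l$, and at most $C\Delta$ in modulus otherwise. Each other factor is at most $C/K_l$ in modulus. Consequently

$$
|v_l|\le C\Xi K_l^{-\beta-d-H'}\qquad\text{unless}\qquad K_l^{-1-H'}<\Delta<K_l^{-1}.
$$

The exceptional intervals are disjoint because $\Lambda\ge1+H'$. For the exceptional index, if there is one, we use $|v_l|\le CK_l^{-\beta-d}$. Since $K_l^{n_l}=K$,

$$
\prod_l|v_l|^{n_l}\le C\Xi^M\delta,\qquad\delta=K^{-k(\beta+d+H')+H'}. \tag{20}
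$$

### C.3 Distance between the two experiments

Let $\chi_j\ge0$ be the translates of a nonzero smooth function supported in the interior of $Q$, and put $h=\sum c_j\chi_j$. The Cameron–Martin space of $\eta_0$ is the Sobolev space of integer order $d+2$, so $\|h\|_{\mathrm{CM}}^2\le C\sum c_j^2$. Given $A$, the Cauchy–Schwarz inequality yields

$$
\operatorname{var}\Big(\sum c_j\langle w_j,\eta_0\rangle\Big)\ge\frac{\langle\sum c_jw_j,h\rangle^2}{\|h\|^2_{\mathrm{CM}}}\ge\sigma^2\sum c_j^2,
$$

with a deterministic $\sigma>0$, because the $w_j$ are bounded below. We may thus write $\langle w_j,\eta_0\rangle=\sigma\zeta_j+\zeta_j'$. Here the $\zeta_j$ are independent standard normal variables, and $\zeta'$ is an independent centered Gaussian vector with bounded variances.

For event $i$ we obtain

$$
\frac{\ell_j(X_i)}{\ell_j(A)}=m_{ij}+\sigma\zeta_{ij}+\langle w_j,\eta_{\pm,i}\rangle,\qquad m_{ij}=\frac{\ell_j(B)}{\ell_j(A)}+\log U_i+\langle w_j,\log W_i\rangle+\zeta'_{ij}.
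$$

Reveal $A$, $B$, the event labels and all $U_i,W_i,\zeta_i',\Phi_i$ to the statistician. Their joint law is the same in both models. Given these variables, the data are independent across events and bumps, and cells that meet no bump have the same law in both models.

Fix an event and a bump. Let $m$ be the vector of the corresponding $m_{ij}$, and let $\varphi$ be the $N(0,\sigma^2\mathrm{Id})$ density of the same dimension. The uncensored values have densities

$$
p_\pm(y)=E_\pm\Big\{\varphi\Big(y-m-\kappa\sum_{l,a}\varepsilon_{la}v_l\Big)\Big\}.
$$

For large $K$ we have $\kappa\sum n_l|v_l|\le1$. By (18), $p_+-p_-$ is a mixed difference of $\varphi$ of order $M$, with $n_l$ steps in direction $\kappa v_l$. Using (20),

$$
|p_+(y)-p_-(y)|\le C\Xi^M\delta\,\varphi(y-m)e^{C|y-m|},\qquad p_-(y)\ge C^{-1}\varphi(y-m)e^{-C|y-m|}.
$$

Hence

$$
(p_+-p_-)^2/p_-\le C\Xi^{2M}\delta^2\varphi(y-m)e^{C|y-m|}. \tag{21}
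$$

Let $m^*$ be the largest coordinate of $m$. We claim that the squared Hellinger distance between the censored laws is at most

$$
C\Xi^{2M}\delta^2\min(1,e^{2m^*}). \tag{22}
$$

It suffices to bound the $\chi^2$-divergence. For $m^*$ above any fixed constant, integrate (21).

For sufficiently negative $m^*$, the negative orthant $O$ has probability at least $1/2$ under $p_-$. The censored vector is a function of the statistic that collapses $O$ to a point. By the Cauchy–Schwarz inequality, the $\chi^2$-divergence for that statistic is at most $3\int_{O^c}(p_+-p_-)^2/p_-$. On $O^c$ we have $|y-m|\ge|m^*|$, so (21) gives (22).

Squared Hellinger distances are subadditive over independent components. Moreover, $\int_0^\infty u^{-2}\min(1,u^2y^2)\,\mathrm du=2y$, so

$$
E\Big\{\sum_i\min(1,e^{2m_{ij}})\ \Big|\ A,B\Big\}\le C\theta(w_j)\le C.
$$

For every bump that meets $Q_j$, we can take $\Xi$ to be the largest $C^{H'}$ norm of the weights on $Q_j$ and its neighbors. This has all moments by (A1). Summing (22) over events and cells, we find that the squared Hellinger distance between the two experiments is at most $CN\delta^2$.

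Choose $K$ so that this bound equals $1/4$. The total variation distance is then at most $1/2$. By Le Cam's two-point inequality, every estimator has expected error at least $(b_+-b_-)/4$ in one of the two models. By (19) and (20), this is at least $N^{-q'/2}/C$, where

$$
q'=\frac{k\beta+d}{k(\beta+d+H')-H'}.
$$

Given $q>q^*$, we have $q'<q$ for $H'$ close to $H$ and $k$ large. ∎

## Appendix D. Gaussian covariates

### D.1 Proof of Proposition 1 and of the claim in Example 1

We use standard facts on Gaussian measures (Bogachev, 1998). The Cameron–Martin space of $z$ is $\mathcal H$, with an equivalent norm. Its restrictions to a cube $D$ are dense in $C(D)$, so $z|_D$ has full support. Since $z$ has a spectral density, it is ergodic under lattice shifts. The ergodic theorem, applied to a countable base of $C(D)$, gives richness.

By Kolmogorov's criterion and Fernique's theorem, $\|z\|_{C^{H'}(Q)}$ has all moments for $H'<H$. This implies (A1).

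For (A2), take a bounded interval on which $f_A$ or $\log f_A$ is affine with slope $a\neq0$. Let $\mathcal E$ be the event that $z(Q)$ lies in its middle third. On $\mathcal E$, for small $\|h\|_{\mathcal H}$, we have $A_0+A_0^\iota h=f_A(z+g)$ on $Q$. Here $g=h/a$ and $\iota=0$ in the first case, and $g=\log(1+h)/a$ and $\iota=1$ in the second.

The space $\mathcal H$ is a Banach algebra of bounded functions, so $\|g\|_{\mathrm{CM}}\le C$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give (A2), with constant $\exp(C^2/2)$.

For (A3), let $P_j$ be the orthogonal projection of the Gaussian space of $z$ onto the closed span of $\{z(s):s\in Q_j\}$. Identify this Gaussian space with the Cameron–Martin space. Then $P_jg$ is the element of least norm that agrees with $g$ on $Q_j$. If the $\chi_j$ are the translates of a smooth cutoff equal to one on $Q$, then

$$
\sum_j\|P_jg\|^2\le\sum_j\|\chi_jg\|^2\le C\|g\|^2.
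$$

The last inequality follows from the Leibniz rule for Sobolev spaces of integer order, and by interpolation in general.

Thus $\sum_jP_j\le C\,\mathrm{Id}$, and for every $n\ge1$,

$$
\sum_jP_j^{\otimes n}\le\sum_jP_j\otimes\mathrm{Id}\le C\,\mathrm{Id}.
$$

By duality, $\|\sum G_j\|^2\le C\sum\|G_j\|^2$ whenever $G_j$ lies in the range of $P_j^{\otimes n}$. Summing over the Wiener chaoses proves (A3) for all square-integrable functions of the patterns $z_j=z(\cdot+j)|_Q$, and hence for those of $A_j$. ∎

### D.2 Proof of Theorem 3

Split the observed events at random into two halves. Given $z$, these are independent Poisson processes. We double all sums over events to restore their means.

*Estimation of $\vartheta$.* From the first half, let $N_j$ be the number of positive averages in cell $j$, and let $S_j$ be their sum. Then

$$
E(N_j\mid z)=e^{\ell_j(B)/\ell_j(A)}F(w_j),\qquad E(S_j\mid z)=\ell_j(A)E(N_j\mid z).
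$$

By (15) and the version of (A3) for $z$, for every square-integrable $T$,

$$
\operatorname{var}\Big\{\frac1N\sum_jT(z_j)N_j\Big\}+\operatorname{var}\Big\{\frac1N\sum_jT(z_j)S_j\Big\}\le\frac CN\,E\{T(z_0)^2\}. \tag{23}
$$

Let $\mathcal E'=\{\sup_Q|z|\le\epsilon'\}$ for a small $\epsilon'\le1/2$. For $t\in\{-1,0,1\}$, the Cameron–Martin theorem provides a square-integrable $T_t\ge0$ such that

$$
E\{T_t(z_0)G(z_0)\}=E\{1_{\mathcal E'}G(z_0+t)\}
$$

for all $G\ge0$. For a trial value $\vartheta'\in\Theta$ with margins $A',B'$, define

$$
\bar G_t=\frac1N\sum_jT_t(z_j)S_j,\qquad G_t=\frac1N\sum_jT_t(z_j)N_j\ell_j(A'),
$$

$$
M_t=\frac1N\sum_jT_t(z_j)N_je^{-\ell_j(B')/\ell_j(A')}.
$$

Their means are Lipschitz in $\vartheta'$ and bounded away from zero and infinity.

Put $\Delta_i=a_i'-a_i$. The ratio $E(G_t)/E(\bar G_t)$ is a weighted average of $e^{\Delta_0+\Delta_1v}$ over values with $|v-t|\le\epsilon'$. Hence

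$$
\max_{t=\pm1}|\log E(G_t)-\log E(\bar G_t)|\ge|\Delta_0|+|\Delta_1|/2.
$$

Now suppose that $A'=A$. Under (7), adding $t$ to a pattern in $\mathcal E'$ leaves its weight $w$ unchanged. Therefore

$$
\log E(M_t)=\log E\{1_{\mathcal E'}F(w)\}+e^{-a_0-a_1t}\{b_0-b_0'+t(b_1-b_1')\}+O(\epsilon'|\vartheta'-\vartheta|).
$$

The functions $1$, $e^{-a_1t}$ and $te^{-a_1t}$ are linearly independent on $\{-1,0,1\}$, uniformly over $\Theta$. For small $\epsilon'$ it follows that

$$
\max_{t=\pm1}|\log E(M_t)-\log E(M_0)|\ge|\vartheta'-\vartheta|/C.
$$

Let $\Psi(\vartheta')=(G_t-\bar G_t,\,M_t-M_0)_{t=\pm1}$. The two lower bounds and the Lipschitz property give

$$
E\{\Psi(\vartheta)\}=0,\qquad|E\{\Psi(\vartheta')\}|\ge|\vartheta'-\vartheta|/C\quad(\vartheta'\in\Theta).
$$

Apply (23) to the derivatives of $\Psi$ up to order three. The Sobolev embedding in $\mathbb R^4$ gives $E\sup_\Theta|\Psi-E\Psi|\le CN^{-1/2}$. A minimizer $\hat\vartheta$ of $|\Psi|$ over $\Theta$ therefore satisfies

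$$
D=N^{1/2}|\hat\vartheta-\vartheta|=O_p(1).
$$

*Estimation of $b$.* Apply the estimator of Section 3.2 to the second half, with $\hat\vartheta$ in place of $\vartheta$. Write $\hat w_j$, $\hat V_j$ and $\hat R$ for the resulting weights, counts and criterion.

By (12), $F(\hat w_j)-F(w_j)=O(DN^{-1/2})$, uniformly in $j$ and $F$. Given $z$ and the first half, $\hat V_j$ therefore has mean $F(\hat w_j)+O(DN^{-1/2})$. Since $\sum|c_j|\le N^{1/2}(\sum c_j^2)^{1/2}$, the conditional mean absolute error in estimating $e^b$ is at most

$$
C(1+D)\min_c\hat R(c)\le C(1+D)^2\min_cR(c).
$$

The constants in Proposition 1 are uniform over $\Theta$. By (17), the right-hand side is thus $O_p(N^{-q/2})$ uniformly. Truncating and taking the logarithm completes the proof. ∎
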